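# The Euclidean Distortion of the Resistance and Bag-of-Paths Distances on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bag-of-paths potential distance runs from the resistance distance to the shortest path distance as the inverse temperature $\theta$ grows. Multidimensional scaling treats it as Euclidean, which in general it is not. This work determines the worst-case size of the discrepancy on undirected graphs. The main result is that every resistance distance on $n$ nodes, with arbitrary conductances and without taking a square root, embeds in Euclidean space with distortion $O(\sqrt{\log\log n})$. Trees show that this is optimal, and general embedding theorems give only $O(\sqrt{\log n})$. The embedding is built from a bag of loop-erased paths. As an application, on unweighted graphs with unit costs and at most $n$ nodes, the worst Euclidean distortion of the potential distance has order $\sqrt{\log\log n}+\log(2+n^3\min\{\theta,1\})$, for every $\theta>0$. For embeddings in $L_1$, the first term disappears.

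## 1. Introduction

### 1.1. General introduction

Françoisse, Kivimäki, Mantrach, Rossi and Saerens [9] derived the **potential distance** $\Delta^\phi$ from a Gibbs distribution on the hitting paths of a graph. On an undirected graph, it tends to a multiple of the resistance distance as $\theta\to0$ and to the shortest path distance as $\theta\to\infty$.

To use the distance for learning, they convert it into a kernel by classical multidimensional scaling. That kernel is positive semidefinite exactly when the distance is Euclidean. They note that this can fail, and they discard the negative eigenvalues. It is then natural to ask how faithfully *any* valid kernel can represent the distance.

The standard measure is the **distortion**. For a finite metric $d$, let $\mathsf D_p(d)$ be the least $D$ for which some map $F$ into $L_p$ satisfies
$$d(x,y)\le\|F(x)-F(y)\|_p\le D\,d(x,y)\qquad\text{for all }x,y.$$
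Thus $\mathsf D_2(d)$ is the best multiplicative accuracy with which a positive semidefinite kernel reproduces $d$.

At the shortest path end of the family, the worst distortion on $n$ nodes has order $\log n$ [3, 15]. This paper settles the other end and the temperatures in between. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $n\ge3$.

### 1.2. The resistance distance

**Theorem 1.** *Let $R$ be the resistance distance among any $n$ nodes of a finite connected undirected network with arbitrary positive conductances.*

*(a) $\mathsf D_2(R)\lesssim\sqrt{\log\log n}$. Complete binary trees attain this order.*

*(b) For every $\tau>0$, there is a 1-Lipschitz map $f_\tau$ into Hilbert space such that $\|f_\tau(x)-f_\tau(y)\|\gtrsim\tau$ whenever $R(x,y)\ge\tau$.*

Every tree metric is a resistance distance. Part (a) therefore extends Matoušek's optimal bound for trees [18] to all electrical networks: adding cycles does not make the worst case worse. This is false for shortest paths, where series-parallel graphs already require distortion of order $\sqrt{\log n}$ [20].

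### 1.3. The potential distance at every temperature

Let $N_\theta$ be the number of $\Delta^\phi$-balls of radius $1/\theta$ needed to cover the graph.

**Theorem 2.** *Consider a connected undirected graph on $n$ nodes, with symmetric affinities and symmetric nonnegative costs that are not all zero. For every $\theta>0$,*
$$\mathsf D_2(\Delta^\phi)\lesssim\sqrt{\log\log n}+\log(1+N_\theta),\qquad \mathsf D_1(\Delta^\phi)\lesssim\log(1+N_\theta).$$
*The truncated distance $\min\{\Delta^\phi,1/\theta\}$ has $\mathsf D_2\lesssim\sqrt{\log\log n}$ and $\mathsf D_1\lesssim1$.*

**Theorem 3.** *For every $\theta>0$, the maxima over connected simple unweighted undirected graphs with unit costs and at most $n$ nodes satisfy*
$$\max\mathsf D_2(\Delta^\phi)\asymp\sqrt{\log\log n}+\log\big(2+n^3\min\{\theta,1\}\big),$$
$$\max\mathsf D_1(\Delta^\phi)\asymp\log\big(2+n^3\min\{\theta,1\}\big).$$

### 1.4. Contributions and organization of the paper

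The contributions are:

- the optimal Euclidean distortion of resistance distances;
- an embedding method based on loop-erased paths, in which a bounded martingale controls the effect of all the cycles;
- the optimal worst-case distortion of the potential distance on unweighted undirected graphs, at every temperature.

Section 2 reviews related work and fixes notation. Section 3 introduces the bag of loop-erased paths, and Section 4 derives the embeddings. Section 5 treats the potential distance, and Section 6 concludes. The longer proofs are in the appendix.

## 2. Related work, background, and notation

### 2.1. Related work

The resistance distance was studied as a graph metric by Klein and Randić [12]. Its square root is Euclidean, so it has negative type. Such metrics have Euclidean distortion $O(\sqrt{\log n}\log\log n)$ by Arora, Lee and Naor [1], improved to $O(\sqrt{\log n})$ by Chang, Naor and Ren [6]. We know of no better earlier bound for general resistance distances.

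For trees, Bourgain [4] proved the lower bound of order $\sqrt{\log\log n}$. Linial, Magen and Saks [16] gave the upper bound $O(\log\log n)$, and Matoušek [18] closed the gap.

A family of maps as in Theorem 1(b) is called a threshold embedding. Ding, Lee and Peres [8] proved that such a family implies Markov type 2. Ball [2] proved that Hilbert-valued Lipschitz maps on subsets of a space of Markov type 2 extend to the whole space with bounded loss. Both conclusions therefore hold for all resistance distances, with universal constants.

The potential distance is also known as the free energy distance [11]. It is closely related to Chebotarev's logarithmic distances [7], and logarithmic kernels of this kind are compared experimentally in [10].

Several ideas below come from earlier work:

- Ratios of harmonic measures are the martingale observables of loop-erased walk used by Lawler, Schramm and Werner [14].
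- Activating a scale according to the growth of mass is the principle of measured descent [13].
- The correction in Section 4.2 plays the role that discounting short path segments plays in [18].
- Fast rotations of small amplitude go back to Nash [19].

### 2.2. Background and notation

See [17] for the standard facts about networks used here. A random walk is killed at grounded nodes, and possibly through additional conductances to the ground. The **Green matrix** $\Gamma$ is the inverse of the grounded Laplacian, extended by zero on grounded nodes. It decreases in the positive semidefinite order when killing is added.

The ratio $\Gamma(z,x)/\Gamma(x,x)$ is the probability that the walk from $z$ hits $x$ before being killed. Hence
$$\Gamma(y,z)\,\Gamma(x,x)\ge\Gamma(y,x)\,\Gamma(x,z),\tag{1}$$
which is the hitting-path inequality of [9]. If a single node $o$ is grounded, then
$$R(x,o)=\Gamma(x,x),\qquad R(x,y)=\Gamma(x,x)+\Gamma(y,y)-2\Gamma(x,y).$$
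By taking a Schur complement, the restriction of $R$ to a subset is the resistance distance of a network on that subset. In Theorem 1 we may therefore assume that the network has no other nodes.

We also use the following known results.

- **Wilson [21].** Draw a spanning tree with probability proportional to the product of its conductances, and condition on its containing a given path. The point where the branch from $x$ meets this path has the law of the point where a random walk from $x$ first hits it.
- **Kirchhoff.** $R(x,y)$ is proportional to the total weight of the two-component spanning forests separating $x$ from $y$. It is thus a nonnegative combination of cut metrics, and $\mathsf D_1(R)=1$.
- **Bourgain [3].** Every metric on $N\ge2$ points admits a random nonempty subset $S$ with $\mathbb E|d(x,S)-d(y,S)|\gtrsim d(x,y)/\log N$ for all $x,y$.
- **Lower bounds [4, 15].** A complete binary tree of depth $k$ has $\mathsf D_2\gtrsim\sqrt{\log k}$. Cubic expanders on $N$ nodes have $\mathsf D_2\ge\mathsf D_1\gtrsim\log N$.

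## 3. The bag of loop-erased paths

### 3.1. Growing a path toward a destination

Let $V$ be the node set. Attach a new root $o$ to one node by a single resistor, whose value will be chosen later.

Let $\wp=(o,\dots,v)$ be a simple path with at least one edge, and let $\wp^-$ be $\wp$ without $v$. Write $\Gamma_\wp$ for the Green matrix with all nodes of $\wp$ grounded. For $t=(\wp,\zeta)$ with $0\le\zeta<1$, put
$$\Gamma_t=(1-\zeta)\Gamma_{\wp^-}+\zeta\Gamma_\wp,\qquad h_t(z)=\Pr\nolimits_z(\text{hit }v\text{ before }\wp^-).$$
By the Sherman–Morrison formula, $\Gamma_t$ is again a Green matrix: $\wp^-$ is grounded and $v$ has an additional conductance to the ground. Moreover, $\Gamma_t(\cdot,v)$ is a positive multiple of $h_t$, and
$$\dot\Gamma_t=-\Gamma_{\wp^-}(v,v)\,h_th_t^{\mathrm T},\tag{2}$$
where the dot denotes the derivative in $\zeta$. The points $t$ form a continuous tree $\mathcal T$, equipped with Lebesgue measure on each edge.

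For $x\in V$, let $\mathrm P_x$ be the law of the path from $o$ to $x$ in the random spanning tree. This path traces a branch of $\mathcal T$. By Wilson's theorem, it passes through $t=(\wp,\zeta)$ with probability
$$\mathrm P_x(t)=\Pr(\wp\text{ lies in the tree})\;h_t(x).\tag{3}$$

Define
$$r^x_t=\Gamma_t(x,x),\qquad u^x_t=\sum_{z\in V}\Gamma_t(x,z),\qquad m^x_t=u^x_t/r^x_t .$$
Under $\mathrm P_x$, the **remaining resistance** $r^x$ decreases continuously and strictly to zero. The **remaining mass** $m^x\in[1,|V|]$ is a sum of probabilities of hitting $x$ before being killed, so it is continuous and nonincreasing.

Finally, put $\nu^x=\mathrm P_x\,|\dot r^x|$, so that $\int_{\mathcal T}\nu^xf=\mathbb E_x\int f\,|dr^x|$. Every coordinate attached to $x$ below is set to zero where $\mathrm P_x(t)=0$.

### 3.2. Comparing two destinations

Fix $x\ne y$, and write $R=R(x,y)$ and $g=\Gamma_t(x,y)$. The following facts are proved in Appendix A.

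**Lemma 4.** *At every point of $\mathcal T$:*

*(a) $0\le g\le\min\{r^x,r^y\}$ and $r^x+r^y-2g\le R$;*

*(b) $r^xh(y)\ge g\,h(x)$ and $r^xu^y\ge g\,u^x$, and likewise with $x,y$ exchanged;*

*(c) $gR\le r^xr^y-g^2$.*

*In addition:*

*(d) under $\mathrm P_y$, the ratio $h(x)/h(y)$ is a supermartingale and $r^x-g\,h(x)/h(y)$ is a martingale.*

Call $\{r^x\ge4R\}$ the **far range**. There $g\ge\frac34r^x$, so by (b) the functions $\mathrm P_x$ and $\mathrm P_y$ vanish together. Their likelihood ratio $M=h(y)/h(x)$ is a $\mathrm P_x$-martingale in this range, and (a) and (b) give
$$M,\quad \frac{u^y}{u^x},\quad\frac{r^y}{r^x}\ \in\ \Big[1-\frac R{r^x},\,1+\frac{2R}{r^x}\Big],\qquad \nu^y=M^3\nu^x.\tag{4}$$

Close to the destinations, the two bags are almost disjoint. Indeed, (2) gives $\sqrt{\nu^x\nu^y}\le\frac12(\mathrm P_x+\mathrm P_y)|\dot g|$. Once $r^x,r^y\le8\rho$, part (c) shows that $g$ has at most $64\rho^2/R$ left to lose. Hence
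$$\int_{\{r^x,r^y\le8\rho\}}\sqrt{\nu^x\nu^y}\le64\rho^2/R.\tag{5}$$

## 4. Two embeddings derived from the bag

Fix a Lipschitz function $\psi:\mathbb R\to[0,1]$ that is supported on $[\frac12,4]$ and equals $1$ on $[\frac34,3]$.

### 4.1. A first embedding: one scale

Take the root resistor to be at least $8\rho$, and define
$$E_\rho(x)=\sqrt{\rho\,\nu^x}\;\psi(r^x/\rho)\in L_2(\mathcal T).$$
Then $\|E_\rho(x)\|\asymp\rho$, and $\|E_\rho(x)-E_\rho(y)\|\lesssim R$. The second bound follows from the first when $\rho<100R$, and from (4) otherwise. By (5),
$$\langle E_\rho(x),E_\rho(y)\rangle\le64\rho^3/R.$$
Choosing $\rho$ to be a small constant multiple of $\tau$ and rescaling proves Theorem 1(b).

### 4.2. A second embedding: all scales

Appendix B reduces Theorem 1(a) to networks satisfying
$$|V|\le n,\qquad 1\le R(x,y)\le n^9\quad(x\ne y),\tag{6}$$
with $n$ larger than an absolute constant. Give the root resistor the value $n^{10}$, and set
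$$L=\log n,\qquad K=L^2,\qquad\lambda=\log K.$$
Let $\rho$ range over the powers of two in $[1/n,n^9]$, and write $\ell=\rho/K$.

**The corrected resistance.** Assign to a complete path to $x$ the value
$$\Phi^x_\rho=\min_t\{r^x_t-\ell\log u^x_t\},$$
where the minimum runs along the path. Using $r^x\le u^x\le2n^{11}$ and testing the point where $r^x=\ell$, we get $|\Phi_\rho^x|\le12\rho/L$. At points where $r^x_t\in[\rho/4,8\rho]$, define
$$\tilde r^x_t=r^x_t-\mathbb E_x[\Phi^x_\rho\mid t].$$

**The switch.** At such a point, let $t^-$ be the earlier point with $u^x_{t^-}=K^2u^x_t$. It exists because $u^x_0/u^x_t\ge r^x_0/r^x_t\ge n/8$. Define
$$\sigma^x_t=1-\frac{m^x_t}{m^x_{t^-}}=1-\frac{r^x_{t^-}}{K^2r^x_t},\qquad S^x_t=\tilde r^x_t-\frac{r^x_{t^-}}{K^2}=r^x_t\sigma^x_t+O(\rho/L).\tag{7}$$

**The coordinates.** The embedding is $F=\big(\bigoplus_\rho F_\rho\big)\oplus F'\oplus F''$, where
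$$F_\rho(x)=\rho^{-3/2}\sqrt{\nu^x}\;\psi(\tilde r^x/\rho)\,(S^x)^2,$$
$$F'(x)=\frac{r^x}K\sqrt{w^x}\,\exp\Big(\mathrm iK\log\frac{u^x}{h(x)}\Big),\qquad w^x=\mathrm P_x\Big(\frac{|\dot m^x|}{m^x}+\frac{|\dot r^x|}{L\,r^x}\Big),$$
$$F''(x)=u^x_0/|V|.$$
Here $F_\rho(x)=0$ where $r^x\notin[\rho/4,8\rho]$. The maps $F_\rho$ and $F'$ take values in $L_2(\mathcal T;\mathbb C)$, viewed as a real Hilbert space. Note that $\|F_\rho(x)\|\lesssim\rho$.

### 4.3. An intuitive interpretation

On a tree, moving $x$ a distance $R$ along its branch shifts $r^x$ by $R$ everywhere. Simply concatenating the maps $E_\rho$ would therefore cost $R^2$ at every scale.

Two mechanisms remove this cost. If most of the mass is attached well above $x$, then $u^x$ hardly changes, so $\Phi_\rho^x$ shifts by $R$ as well and $\tilde r^x$ stays fixed. If most of the mass lies below $x$, then $m^x$ is nearly constant and the switch is off. Only $O(\lambda)$ scales escape both mechanisms. The coordinates $F'$ and $F''$ separate the pairs for which the switch is off.

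In a network with cycles, the direction from which the path approaches the pair is random. A bounded martingale tracks this direction, so its fluctuations are square summable over the scales.

### 4.4. Properties of the embedding

Under (6), the following hold for every pair $x,y$.

- **Bounded expansion:** $\|F(x)-F(y)\|^2\lesssim\lambda R(x,y)^2$ (Appendices C and D).
- **Bounded contraction:** $\|F(x)-F(y)\|^2\gtrsim R(x,y)^2$ (Appendix E).

Since $\lambda=2\log\log n$, they give the upper bound in Theorem 1(a). Sharpness is Bourgain's bound for binary trees.

## 5. Extension to the potential distance

### 5.1. The potential distance as a relative resistance

Let $a_{ij}$ be the affinities and $c_{ij}$ the costs. In [9], $\mathbf Z=(\mathbf I-\mathbf W)^{-1}$ with $w_{ij}=a_{ij}e^{-\theta c_{ij}}/\sum_ka_{ik}$, and
$$d(x,y):=\theta\Delta^\phi_{xy}=-\tfrac12\log\frac{z_{xy}z_{yx}}{z_{yy}z_{xx}}.$$

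Form a network with conductances $a_{ij}e^{-\theta c_{ij}}$, and join each node $i$ to a new node $\partial$ by the conductance $\sum_ja_{ij}(1-e^{-\theta c_{ij}})$. Let $R$ be its resistance distance, let $\Gamma$ be its Green matrix grounded at $\partial$, and put $|x|=R(x,\partial)$. Then $z_{xy}/z_{yy}=\Gamma(x,y)/|y|$.

The numbers $\Gamma(x,y)/|x|$ and $\Gamma(x,y)/|y|$ lie in $(0,1]$. Their geometric mean is $e^{-d}$, and their harmonic mean is $1-\delta$, where
$$\delta(x,y)=\frac{R(x,y)}{|x|+|y|}.$$
Thus $e^{-2d}\le1-\delta\le e^{-d}$, and $\delta\asymp\min\{d,1\}$.

### 5.2. Proof of Theorem 2

Let $p\in\{1,2\}$. Suppose that $f_j$, $j\in\mathbb Z$, are maps into $L_p$ that are 1-Lipschitz for $R$ and vanish at $\partial$. Let $\chi$ equal $1$ on $[-2,2]$, vanish outside $[-3,3]$, and be linear in between. Put
$$\Psi(x)=\bigoplus_j\chi(\log_2|x|-j)\,\big(1,\,2^{-j}f_j(x)\big).$$
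Each $\Psi(x)$ has boundedly many nonzero terms, each of bounded norm. If $\delta\le1/4$, then $\big|\log(|x|/|y|)\big|\lesssim\delta$. It follows that $\|\Psi(x)-\Psi(y)\|\lesssim\delta$ for all pairs.

For the reverse bound there are two cases. If $|x|/|y|\notin[\frac12,2]$, one scalar coordinate differs by at least $1/2$. Otherwise both cutoffs equal $1$ at $j=\lfloor\log_2|x|\rfloor$, and
$$\|\Psi(x)-\Psi(y)\|\ge2^{-j}\|f_j(x)-f_j(y)\|.$$

We combine three maps, each $O(1)$-Lipschitz for $d$.

1. Take every $f_j$ to be the rescaled embedding of Theorem 1(a) if $p=2$, or Kirchhoff's isometry if $p=1$. The resulting $\Psi$ proves the claims about $\min\{d,1\}$ and handles pairs with $d\le1$.
2. Take $f_j$ from Theorem 1(b) with $\tau=2^{j-1}$. A pair with $d\ge1$ has $R\ge|x|/2$, so $\Psi$ separates it by a constant. This also applies to $p=1$, because Hilbert space embeds isometrically in $L_1$.
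3. If $N_\theta\ge2$, apply Bourgain's theorem to the centers of a cover by $N_\theta$ balls of $d$-radius $1$. Map every node $x$ to the random variable $d(x,S)$. This separates $x,y$ by at least $c(d-2)/\log N_\theta-2$, with $c>0$ absolute.

The last two maps together separate every pair with $d\ge1$ by $\gtrsim d/\log(1+N_\theta)$. The direct sum of the three proves the theorem. ∎

### 5.3. Unweighted graphs

With unit costs, Jensen's inequality bounds $\Delta^\phi$ by half the commute time. Adjacent nodes have commute time at most $n^2$ [5]. A tour around a spanning tree therefore has $d$-length at most $\theta n^3$, which gives
$$N_\theta\le\min\{n,\,1+\theta n^3\}.$$
The upper bounds in Theorem 3 now follow from Theorem 2. Appendix F gives the matching examples.

## 6. Conclusion and further work

In the worst case, resistance distances are as close to Euclidean as tree metrics. On undirected graphs, the potential distance truncated at $1/\theta$ satisfies the same bound at every temperature. Larger distances add a distortion at most logarithmic in the covering number $N_\theta$.

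The tree $\mathcal T$ can be exponentially large, so the construction is an existence proof. An embedding of essentially optimal distortion can be computed in polynomial time by semidefinite programming [15], but a nearly linear time construction remains open. So do the directed case and the distortion produced by the particular practice of discarding negative eigenvalues.

## Appendix

### A. Proof of Lemma 4

Part (a) follows from the interpretation of $g/r^x$ and $g/r^y$ as probabilities, together with $\Gamma_t\preceq\Gamma_0$. Part (b) is (1), applied with $z=v$ or summed over $z$.

For (c), assume $g>0$, since otherwise there is nothing to prove. The inverse of the restriction of $\Gamma_t$ to $\{x,y\}$ is a Schur complement of the grounded Laplacian. Its off-diagonal entry has absolute value $g/(r^xr^y-g^2)$. This entry is also a sum over the walks from $x$ to $y$ whose interior avoids both nodes. Each walk contributes the product of its conductances divided by the product of the diagonal entries at its interior nodes. Killing can only decrease this sum, and without killing it equals the effective conductance $1/R$.

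For (d), the ratio $h(x)/h(y)$ is constant along each edge of $\mathcal T$. By (2), so is $r^x-g\,h(x)/h(y)$. Consider the end of a path $\wp$, where the next edge is chosen. By (3), the conditional mean of the new ratio is
$$\sum_{\wp':\,\mathrm P_y(\wp')>0}\frac{\mathrm P_x(\wp')}{\mathrm P_y(\wp)}\le\frac{\mathrm P_x(\wp)}{\mathrm P_y(\wp)},$$
where $\wp'$ runs over the one-edge extensions of $\wp$. If $g>0$, then $\wp$ has not reached $x$, and by (b) no extension with $\mathrm P_x(\wp')>0$ is omitted. Equality then holds. The jump of $r^x-g\,h(x)/h(y)$ therefore has mean zero, both when $g>0$ and when $g=0$. ∎

### B. Reduction to a polynomial range of distances

For $j\in\mathbb Z$, contract every edge of conductance at least $n^{-j}$, and add a conductance $n^{-j-7}$ between every two original nodes. Let $R_j$ be the resulting resistance distance, viewed as a pseudometric on $V$. By Rayleigh monotonicity,
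$$R_j\le\min\{R,n^{j+7}\}.$$
The total conductance leaving a contracted class is at most $n^{2-j}$, so every nonzero value of $R_j$ is at least $n^{j-2}$. Each contracted network therefore satisfies (6) after rescaling. Moreover, $R_j(x,y)=0$ once $n^{j-2}>R(x,y)$, which gives $\sum_jR_j^2\lesssim R^2$.

Conversely, fix $x,y$ and choose $j$ with $n^{j+4}\le R<n^{j+5}$. Contracted classes have diameter at most $n^{j+1}$, so $x$ and $y$ lie in different classes. Let $f$ be the voltage with $f(x)=1$ and $f(y)=0$. Its energy is $1/R$, and no edge carries a current greater than $1/R$. Hence $f$ varies by at most $n^{j+1}/R$ within a class.

Replace $f$ on each class by its value at a representative, choosing $x$ and $y$ for their own classes. In the modified network, the new function has energy at most
$$\frac2R+n^{2-j}\Big(\frac{2n^{j+1}}R\Big)^2+n^{-j-5}\le\frac7R.$$
Thus $R_j\ge R/7$, and $\sum_jR_j^2\asymp R^2$. The orthogonal sum of embeddings of the $R_j$ embeds $R$ with only a constant additional loss.

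### C. Martingale estimates

Assume (6) and fix $x\ne y$. In Appendices C–E, symbols without a superscript refer to $x$, and $\mathbb E=\mathbb E_x$.

Parametrize the path by $s=\log(r_0/r)$, and let $\mathcal F_s$ record the current point of $\mathcal T$. The far range is a deterministic interval $[0,T]$, with $r_T=4R$ and $T\lesssim L$. On this interval define
$$X=rM-g,\qquad q=r-g,\qquad\omega=X-q=r(M-1),\qquad\xi=r-r^y,$$
$$U=u^y-gm,\qquad\eta=|U/m-X|=r\,|u^y/u-M|.$$
By Lemma 4 and (4), both $X$ and $U/m$ lie in $[0,3R]$. Also $|\omega|\le2R$ and $q,|\xi|\le R$.

Equation (2) gives $dg=M\,dr$, $dr^y=M^2dr$ and $du^y=M\,du$. Consequently,
$$\frac{dq}{ds}=\omega,\qquad\frac{d\xi}{ds}=2\omega+\frac{\omega^2}r,\qquad dU=X\,dm.\tag{8}$$

The process $X$ is constant along edges, and its jumps are $r$ times those of $M$. It is therefore a bounded martingale. Since $M_0=1$, we have $X_0=q_0$. If stopping times divide $[0,T]$ into consecutive closed intervals, Doob's inequality shows that the oscillations $O_i$ of $X$ on these intervals satisfy
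$$\mathbb E\sum_iO_i^2\lesssim\mathbb E(X_T-X_0)^2\lesssim R^2.\tag{9}$$

With all time arguments restricted to $[0,T]$, put
$$\bar\omega_j=\sup_{j\le s\le j+1}|\omega_s|,\qquad\kappa_s=\min\Big\{1,\log\frac{m_{(s-2\lambda)_+}}{m_s}\Big\},$$
$$\mathcal E_s=\sup_{s\le a\le s+2\lambda}\big(|\omega_a|+\eta_a+|q_a-q_s|+|\xi_a-\xi_s|\big).$$
Note that $\mathcal E_s\lesssim R$.

**Lemma 5.**
$$\mathbb E\sum_j\bar\omega_j^2\lesssim R^2,\qquad\mathbb E\int_0^T\eta^2\,|d\log m|\lesssim R^2,\qquad\mathbb E\int_0^T\kappa_s\mathcal E_s^2\,ds\lesssim\lambda R^2.$$

*Proof.* Solving $dq/ds=X-q$ gives
$$\omega_s=e^{-s}(X_s-X_0)+\int_0^se^{a-s}(X_s-X_a)\,da.$$
For the division into unit intervals, this implies $\bar\omega_j\lesssim\sum_{i\le j}e^{i-j}O_i$. The first bound follows from (9).

Next divide $[0,T]$ at the times when $\log(m_0/m)$ first reaches each integer. Call the intervals $I_0,\dots,I_k$, and let $O_i$ now denote the oscillations on them. By (8),
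$$U_a-m_aX_a=(U_T-m_TX_a)+\int_a^T(X_b-X_a)\,|dm_b|.$$
For $a\in I_i$, it follows that
$$\eta_a\lesssim H_i:=Re^{i-k}+\sum_{j=i}^ke^{i-j}O_j.$$
By (9), $\mathbb E\sum_iH_i^2\lesssim R^2$. This proves the second bound.

For the third bound, first consider the term $\eta$ in $\mathcal E_s$. The window $[s,s+2\lambda]$ meets $I_i=[b,b']$ only if $s\in[b-2\lambda,b']$. Since $\log m$ drops by at most $1$ on $I_i$, the integral of $\kappa$ over these $s$ is at most $6\lambda$. The contribution of $\eta$ is therefore $\lesssim\lambda\,\mathbb E\sum_iH_i^2$.

For the other terms, use $\kappa\le1$ and
$$|q_a-q_s|\le|X_a-X_s|+|\omega_a|+|\omega_s|,\qquad|\xi_a-\xi_s|\le2|q_a-q_s|+4R^2/r_a.$$
The terms in $\omega$ contribute $\lesssim\lambda\,\mathbb E\sum_j\bar\omega_j^2$. The oscillation of $X$ contributes $\lesssim\lambda R^2$, by (9) for intervals of length $2\lambda$. Finally, $R^2/r_a\le\min\{R,K^2R^2/r_s\}$, whose square has integral $\lesssim\lambda R^2$. ∎

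### D. Proof of bounded expansion

#### D.1. The corrected resistance

**Lemma 6.** *There are random variables $B_\rho\ge0$ with $\mathbb E\sum_\rho B_\rho^2\lesssim\lambda R^2$ such that the following holds. If $\rho\ge100R$ and $r^x_s,r^y_s\in[\rho/4,8\rho]$, then*
$$|\tilde r^x_s-\tilde r^y_s|\lesssim\mathbb E[\mathcal E_s+B_\rho\mid\mathcal F_s]+R\,\mathbf 1\{\rho\le5KR\}.$$

*Proof.* **Truncation.** For $z\in\{x,y\}$, put $f^z=r^z-\ell\log u^z$. Along a path to $z$, this function decreases no faster than $r^z$. Since $u^z=r^zm^z$, it is strictly increasing once $r^z<\ell$.

Restricting the minimum in $\Phi^z_\rho$ to $[0,T]$ therefore changes it by at most $r^z_T\le5R$, and not at all if $\ell\ge5R$. This accounts for the last term in the statement. Write $\Phi^z$ for the restricted minimum.

A restricted minimizer $a$ satisfies $\ell\le r^z_a\le r^z_T+12\ell L$, and hence $\ell/2\le r_a\le\rho/8$. Both minimizers thus lie in $[s,s+2\lambda]$.

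**Change of measure.** With the restricted minima, the difference to be bounded equals
$$\mathbb E\Big[\frac{M_T}{M_s}(\xi_s-\Phi^x+\Phi^y)\,\Big|\,\mathcal F_s\Big]+\frac1{M_s}\mathbb E\big[(M_T-M_s)\Phi^x\mid\mathcal F_s\big].\tag{10}$$
The quantity $\Phi^x-\Phi^y$ lies between the values of $f^x-f^y=\xi+\ell\log(u^y/u)$ at the two minimizers. Since $r|\log(u^y/u)|\lesssim\eta+|\omega|$, the first term of (10) is $O(\mathbb E[\mathcal E_s\mid\mathcal F_s])$.

Let $\underline f_a=\min_{b\le a}f^x_b$, and let $a_\ell$ be the first minimizer of $f^x$ on $[0,T]$. The process $\underline f$ is continuous and adapted. Since $M$ is a martingale,
$$\mathbb E[(M_T-M_s)\Phi^x\mid\mathcal F_s]=-\mathbb E\Big[\int_s^T(M_a-M_s)\,|d\underline f_a|\,\Big|\,\mathcal F_s\Big].$$

Define a measure supported on $[0,a_\ell]$ by $d\Sigma_\ell=|dr|-|d\underline f|$. Then $0\le d\Sigma_\ell\le|dr|$. By (8), on every path the last integral equals
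$$(q_{a_\ell}-q_s)-\int_s^T\frac\omega r\,d\Sigma_\ell-\frac{\omega_s}{r_s}(\underline f_s-\underline f_T).$$
Its absolute value is $\lesssim\mathcal E_s+B_\rho$, where
$$B_\rho=\int_{\{\ell\le r\le8\rho\}}\frac{|\omega|}r\,d\Sigma_\ell .$$

**Summation over the scales.** We claim that, on every path,
$$\sum_\ell\Sigma_\ell([b,T])\le4r_b\qquad(0\le b\le T).\tag{11}$$
Only those $\ell$ with $a_\ell>b$ contribute. For these,
$$\Sigma_\ell([b,T])=(f^x_b-\underline f_b)+\ell\log(u_b/u_{a_\ell})\le r_b,$$
and both summands are nonnegative.

The first summand equals $\max_{a\le b}\{\ell\log(u_a/u_b)-(r_a-r_b)\}$. It at least doubles when $\ell$ doubles, so its sum over the contributing $\ell$ is at most $2r_b$.

For the second summand, put
$$J(\ell)=\min_{b\le a\le T}\{r_a+\ell\log(u_b/u_a)\}\in[0,r_b].$$
This function is nondecreasing, and for a contributing $\ell$ the minimum is attained at $a_\ell$. Testing $a_\ell$ in $J(\ell/2)$ gives
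$$\ell\log(u_b/u_{a_\ell})\le2\big(J(\ell)-J(\ell/2)\big).$$
These bounds telescope to at most $2r_b$, which proves (11).

By Cauchy–Schwarz, $B_\rho^2\le\log(8K)\int\omega^2r^{-1}\,d\Sigma_\ell$. Applying (11) at integer times gives $\sum_\rho B_\rho^2\lesssim\lambda\sum_j\bar\omega_j^2$. Lemma 5 completes the proof. ∎

#### D.2. The coordinates $F_\rho$

The scales $\rho<100R$ contribute $O(R^2)$ in total, because $\|F_\rho\|\lesssim\rho$. Let $\rho\ge100R$. Wherever $F_\rho(x)$ or $F_\rho(y)$ is nonzero, the hypotheses of Lemma 6 hold.

Let $a$ and $b$ be the earlier times $t^-$ used in (7) for $x$ and for $y$. Since $\log u$ decreases at least as fast as $\log r$,
$$\Big|\log\frac{r_b}{r_a}\Big|\le\Big|\log\frac{u_b}{u_a}\Big|\le\Big|\log\frac{u_b}{u^y_b}\Big|+\Big|\log\frac{u^y_s}{u_s}\Big|\lesssim\frac R{r_b}+\frac{\mathcal E_s}{r_s}.$$
In particular, $r_b\asymp r_a\le K^2r_s$. Hence $|r_a-r^y_b|\lesssim R+K^2\mathcal E_s$, and
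$$|S^x-S^y|\lesssim|\tilde r^x-\tilde r^y|+\mathcal E_s+R/K^2.\tag{12}$$

The right side of (12) is always $\lesssim R+\rho/L$. Also $\sigma_s\le\kappa_s$, because $a\ge s-2\lambda$. By (7),
$$\frac{(|S^x|+|S^y|)^2}{\rho^2}\lesssim\bar\kappa_s:=\kappa_s+L^{-2}+R^2/r_s^2\lesssim1.$$

Using $\nu^y=M^3\nu^x$, the Lipschitz property of $\psi$, and (12), we obtain
$$\|F_\rho(x)-F_\rho(y)\|^2\lesssim\mathbb E\int\Big(\omega_s^2+\bar\kappa_s\big(|\tilde r^x_s-\tilde r^y_s|^2+\mathcal E_s^2+R^2/K^4\big)\Big)\,ds.$$
The integral is over the times when $r^x_s,r^y_s\in[\rho/4,8\rho]$. These times lie in an interval of bounded length, and each $s$ belongs to boundedly many such intervals.

Now sum over $\rho$, and apply Lemma 6 and the conditional Jensen inequality, noting that $\bar\kappa$ is adapted. Only $O(\lambda)$ scales lie in $[100R,5KR]$, so the sum is
$$\lesssim\mathbb E\int_0^T\big(\omega_s^2+\bar\kappa_s\mathcal E_s^2+R^2/K^4\big)\,ds+\mathbb E\sum_\rho B_\rho^2+\lambda R^2\lesssim\lambda R^2.$$
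The last step uses Lemma 5 and $T\lesssim L$.

#### D.3. The coordinates $F'$ and $F''$

Along any path, $\log m$ varies by at most $L$. Outside the far range we have $r^x,r^y\le5R$, so $F'(x)$ and $F'(y)$ have squared norm $O(LR^2/K^2)$ there.

In the far range,
$$w^x=\mathrm P_x\Big(\frac{|\dot u|}u-\Big(1-\frac1L\Big)\frac{|\dot r|}r\Big)\ge\frac{\mathrm P_x}L\,\frac{|\dot u|}u.$$
By (2) and (4), replacing $x$ by $y$ changes each of the two terms by a factor $1+O(R/r)$. Thus $|w^y-w^x|\lesssim(LR/r)\,w^x$. The moduli of $F'(x)$ and $F'(y)$ therefore differ by $O(LR/K)\sqrt{w^x}$. This difference has squared norm $O(L^3R^2/K^2)=O(R^2/L)$.

The phases differ by $K|\log(u^y/(Mu))|$. By (4), this lies between $\frac23K\eta/r$ and $\frac43K\eta/r$. Lemma 5 now gives
$$\|F'(x)-F'(y)\|^2\lesssim\mathbb E\int_0^T\eta^2\big(|d\log m|+L^{-1}ds\big)+R^2/L\lesssim R^2.$$

Finally, $M_0=1$ and $m_0\ge|V|/2$, so $|F''(x)-F''(y)|\asymp\eta_0\le3R$. This proves bounded expansion. ∎

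The same computation yields a lower bound. Let $T_1$ be the time when $r=2KR$. Before $T_1$ the phase difference is at most $2$, so
$$\|F(x)-F(y)\|^2+R^2/L\ \gtrsim\ \eta_0^2+\mathbb E\int_0^{T_1}\eta^2\,|d\log m|.\tag{13}$$

### E. Proof of bounded contraction

Since $(r^x_0-g_0)+(r^y_0-g_0)=R$, we may name the two nodes so that $X_0\le R/2$. By the maximal inequality for nonnegative martingales, the event
$$\mathcal A=\Big\{\sup_{s\le T_1}X_s\le3R/4\Big\}$$
has $\mathrm P_x$-probability at least $1/3$.

Let $\alpha$ be the sum over $z\in V$ of the probabilities that the killed walk from $z$ first hits $\{x,y\}$ at $x$. Define $\beta$ in the same way for $y$. Both are nonincreasing along the path, and the Markov property gives
$$m^x=\alpha+\beta\frac g{r^x},\qquad m^y=\beta+\alpha\frac g{r^y},\qquad U=\beta\Big(r^y-\frac{g^2}{r^x}\Big).\tag{14}$$
Split $\mathcal A$ into the event $\mathcal A_1$ where $\alpha_{T_1}\le\beta_{T_1}/10$, and the rest, $\mathcal A_2$. One of the two has $\mathrm P_x$-probability at least $1/6$.

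**First case: $\mathrm P_x(\mathcal A_1)\ge1/6$.** On $\mathcal A_1$, Lemma 4(c) and (14) give
$$U_{T_1}\ge\beta_{T_1}R\,(1-1/K)\ge0.9\,R\,m_{T_1}.$$
By (8), $U$ is nonincreasing. Hence every $s\le T_1$ with $m_s\le1.1\,m_{T_1}$ satisfies
$$\eta_s\ge\frac{0.9}{1.1}R-\frac34R\ge\frac R{20}.$$
Either $s=0$ is such a time, or these times carry $|d\log m|$-measure $\log1.1$. The right side of (13) is therefore $\gtrsim R^2$, as required.

**Second case: $\mathrm P_x(\mathcal A_2)\ge1/6$.** By (4), $\mathrm P_y(\mathcal A_2)\ge1/7$. Let $\varepsilon\le1/100$ be a constant to be fixed, and take a power of two $\rho\in[\varepsilon R/2,\varepsilon R]$. Under $\mathrm P_y$, let $t'$ be the point where $r^y=2\rho$. It comes after $T_1$.

By Lemma 4(d) and $g_{t'}\le2\rho$, on $\mathcal A_2$ we have
$$\mathbb E_y[r^x_{t'}\mid\mathcal F_{T_1}]\le\frac{X_{T_1}+2\rho}{M_{T_1}}\le0.78\,R.$$
Lemma 4(c) gives $g_{t'}/r^y_{t'}\le r^x_{t'}/R$. By (14) and the monotonicity of $\alpha$ and $\beta$,
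$$\mathbb E_y[m^y_{T_1}-m^y_{t'}\mid\mathcal F_{T_1}]\ge\alpha_{T_1}\Big(\frac{g_{T_1}}{r^y_{T_1}}-0.78\Big)\ge\frac{\alpha_{T_1}}5\ge\frac{m^y_{T_1}}{55}.$$
Hence $\mathbb E_y[1-m^y_{t'}/m^y_{T_1}]\ge1/385$.

Consider a point $t$ of the path with $r^y_t\in[\rho,2\rho]$. If $t^-$ precedes $T_1$, then $\sigma^y_t\ge1-m^y_{t'}/m^y_{T_1}$. Otherwise $r^y_{t^-}\le3KR$, and (7) gives $\sigma^y_t\ge1/2$ for large $n$. At such points $\psi(\tilde r^y/\rho)=1$. By (7) and Jensen's inequality,
$$\|F_\rho(y)\|^2\ge c\rho^2,$$
where $c>0$ does not depend on $\varepsilon$.

On the other hand, (5) gives $\langle F_\rho(x),F_\rho(y)\rangle\lesssim\rho^3/R\le\varepsilon\rho^2$. Fixing a sufficiently small absolute $\varepsilon$ yields $\|F_\rho(x)-F_\rho(y)\|^2\gtrsim R^2$. ∎

### F. Lower bounds in Theorem 3

**The logarithmic term.** Let $b=\lceil\theta^{-1/3}\rceil$. If $n/b$ is bounded, this term is bounded and there is nothing to prove.

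Otherwise take a simple cubic expander with $N\asymp n/b$ nodes, where $N\le n/(3b)$, and call these the branch nodes. Replace every edge by a path of $b$ edges. Make each branch node a member of its own new clique of size $b$. The resulting graph has at most $n$ nodes.

Let $\tau$ be the time a walk started at a branch node takes to reach another branch node. The Green function of this stopped walk equals $b/3$ on the starting clique, so $\mathbb E\tau\gtrsim b^3$. The region it can visit has total degree $O(b^2)$, and each of its nodes is at resistance $O(b)$ from the boundary. The mean exit time from any of these nodes is thus $O(b^3)$, and the Markov property gives $\mathbb E\tau^2\lesssim b^6$. Since $\theta b^3\ge1$, the Paley–Zygmund inequality shows that
$$\pi:=\mathbb Ee^{-\theta\tau}\le1-c$$
for an absolute $c>0$.

By symmetry, the next branch node is uniform among the three neighbors and independent of $\tau$. For branch nodes at distance $j$ in the expander, it follows that
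$$(\pi/3)^j\le z_{xy}/z_{yy}\le\pi^j.$$
On the branch nodes, $\Delta^\phi$ is therefore within a constant factor of a multiple of the expander metric. Hence
$$\mathsf D_2(\Delta^\phi)\ge\mathsf D_1(\Delta^\phi)\gtrsim\log N\asymp\log\big(2+n^3\min\{\theta,1\}\big).$$

**The term $\sqrt{\log\log n}$.** If $\theta>n^{-2}$, the preceding bound already dominates this term. Otherwise take a complete binary tree of depth $\asymp\log n$ with at most $\sqrt n$ nodes.

All its mean hitting times are at most $n$, so every hitting time $\tau$ satisfies $\mathbb E\tau^2\le2n\,\mathbb E\tau$. Thus
$$\theta\,\mathbb E\tau\ge-\log\mathbb Ee^{-\theta\tau}\ge\theta\,\mathbb E\tau-\tfrac12\theta^2\,\mathbb E\tau^2\ge\tfrac12\theta\,\mathbb E\tau.$$
So $\Delta^\phi$ is within a factor $2$ of half the commute time, which is proportional to the tree metric. Bourgain's bound gives $\mathsf D_2(\Delta^\phi)\gtrsim\sqrt{\log\log n}$. ∎
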